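# Sharp Evaluation and Storage Bounds for the Interpolatory Newton Method and Other One-Point Iterations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider one-point iterations of order $n$ for $N$ equations. They use the four exact arithmetic operations and branching, and may evaluate single partial derivatives repeatedly, in any adaptive order. Fix $n\ge3$ and $s\ge2$, and let the storage lie between a suitable multiple of $N^s$ and $o(N^{s+1})$. We determine, up to a factor $1+o(1)$ as $N\to\infty$, how many evaluations of derivatives of each order are needed. In particular, the $\lceil\log_2n\rceil-1$ sweeps of the interpolatory Newton method through the second derivative are asymptotically optimal in storage $o(N^3)$. If no partial derivative may be evaluated more than a fixed number $p$ of times, the least storage is $\Theta(N^{\lceil n^{1/(p+1)}\rceil})$. For $p=1$ and $n=l^2+1$, $l\ge2$, we also find the leading constant.

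**RESUMEN**

Consideramos iteraciones de un punto de orden fijo $n$ para $N$ ecuaciones, con las cuatro operaciones aritméticas exactas y ramificaciones. Obtenemos cotas asintóticamente óptimas, cuando $N\to\infty$, para el número de evaluaciones de derivadas con memoria limitada. En particular, los $\lceil\log_2n\rceil-1$ recorridos de la segunda derivada que efectúa el método interpolatorio de Newton son asintóticamente óptimos con memoria $o(N^3)$.

**Key words and phrases:** *Interpolatory Newton method, one-point iteration, order of convergence, complexity, storage, lower bounds.*

**Math. Subj. Class.:** *65H10, 65Y20, 68Q17.*

## 1 Introduction

Let $\mathbb F$ be the real or the complex field, and let $F$ be a smooth map from an open subset of $\mathbb F^N$ into $\mathbb F^N$. Our subject is the cost of one step of order $n$ towards a simple solution $\alpha$ of

$$F(x)=0. \tag{1.1}$$

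The data available at the current approximation $x$ are the Taylor coefficients

$$b_{i,\mu}=\frac{\partial^\mu F_i(x)}{\mu!},\qquad 1\le i\le N, \tag{1.2}$$

where $\mu$ is a multi-index. We call $|\mu|$ the order of $b_{i,\mu}$. There are $T_l=N\binom{N+l-1}{l}$ coefficients of order $l$, and they define a homogeneous map $B_l$ by $B_l(y)_i=\sum_{|\mu|=l}b_{i,\mu}y^\mu$. Thus $B_0=F(x)$ and $B_1=J:=F'(x)$.

With $w=B_0+\dots+B_{n-1}$, a step of the interpolatory Newton method $IN_n$ reads

$$\begin{aligned}z_0&=0,\\ z_{j+1}&=z_j-w'(z_j)^{-1}w(z_j),\qquad 0\le j<k,\\ x_+&=x+z_k,\qquad k=\lceil\log_2n\rceil.\end{aligned} \tag{1.3}$$

Traub and Woźniakowski [13] proved that this method has order $n$ and estimated its cost. Argyros [4] refined their analysis by means of a center-Lipschitz constant. The operation count [4, (2.66)] contains the factor $k-1$, because every inner step after the first sweeps through all of $B_2,\dots,B_{n-1}$. A sweep only accumulates a vector and a matrix. So (1.3) runs in storage $O(N^2)$ if each coefficient is evaluated, or fetched from outside, $k-1$ times.

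We ask how far the factor $k-1$ can be lowered by any method. For fixed $n$ and large $N$, in the exact-arithmetic model of Definition 2.1, the answer is as follows.

* Let $2\le s\le l\le n-1$. In storage $o(N^{s+1})$, a step of order $n$ needs at least $(p(n,l,s)-o(1))T_l$ evaluations of order $l$, where
$$p(n,l,s)=\max\{H:\ (l-1)(1+s+\dots+s^{H-1})\le n-2\}. \tag{1.4}$$
A single method with storage $O(N^s)$ attains these bounds for all $l$.
* Since $p(n,2,2)=k-1$, method (1.3) makes asymptotically optimal use of $F''$ among methods with storage $o(N^3)$. On the other hand, one sweep through $F^{(n-1)}$ is enough.
* If every coefficient is evaluated at most $p$ times, the least storage is $\Theta(N^{\lceil n^{1/(p+1)}\rceil})$. For $p=1$ and $n=5$ it is $\frac2{27}N^3+O(N^2)$.

The classical theory of maximal order [12], [14] shows which derivatives are needed, but it treats storage as free and counts each datum once. The closest storage bounds known to us concern linear algebra and linear learning problems, with memory measured in bits [2], [7], [9]. Lower bounds for real-valued messages between processors that hold fixed parts of the input are given in [1], [8]. We know of no earlier bound of the form (1.4). It holds for random access to the individual coefficients, and for generic polynomial equations.

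Three ideas in the lower bound are borrowed. Differentiating the stored quantities goes back to Abelson [1]. Grouping the inputs by the time intervals in which they are read is a standard device for branching programs [3], [5]. The induction over levels resembles the analysis of pointer chasing [10]. The new ingredients are Lemmas 2.3–2.5, which connect these ideas with the order of convergence. A numerical example closes the paper.

## 2 Complexity Analysis of Method (1.3) and Its Competitors

**Definition 2.1.** An *algorithm with storage $S$* is a finite rooted tree acting on $S$ registers. Each register holds an element of $\mathbb F$, initially $0$. An inner node does one of the following:

* it *evaluates* one coefficient (1.2) and puts it into a register;
* it puts into a register a constant, or the sum, difference, product or quotient of two registers;
* it selects one of finitely many successors by an arbitrary test on the registers.

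A leaf names $N$ registers, whose contents form the correction $\varphi$. As in (1.3), the correction depends on $x$ only through the data (1.2).

The algorithm has *order $n$ at a simple zero $\alpha$ of $F$* if no division by zero occurs for $x\ne\alpha$ near $\alpha$, and $\|x+\varphi-\alpha\|=O(\|x-\alpha\|^n)$ as $x\to\alpha$. It has *order $n$* if this holds at every simple zero of every $C^n$ map (holomorphic, if $\mathbb F=\mathbb C$).

The size of the tree is not restricted, and the constant in the $O$-term may depend on $F$.

For integers $1\le s\le l$ we use the parameters

$$m_1=l,\qquad m_h=s\,m_{h-1}+l-s=1+(l-1)(1+s+\dots+s^{h-1}). \tag{2.1}$$

Thus $p(n,l,s)$ is the number of indices $h$ with $m_h\le n-1$. For $l<s$ we put $p(n,l,s)=1$.

Let $\mathcal P_d$ be the set of polynomial maps $F$ of degree at most $d$ with $F(0)=0$ and $\det F'(0)\ne0$. Up to Theorem 2.6, we fix a nonempty open set $\Omega\subset\mathcal P_d$ and an algorithm with storage $S$ that has order $n\ge2$ at the zero $0$ of every $F\in\Omega$.

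Given a path from the root to a leaf, consider the pairs $(F,v)\in\Omega\times(\mathbb F^N\setminus\{0\})$ for which the run at $x=\varepsilon v$ follows this path for some sequence $\varepsilon\downarrow0$. Call the path *principal* if these pairs lie in no proper algebraic subset. There are finitely many paths. Hence, for $(F,v)$ outside a proper algebraic subset, the run follows a principal path for all small $\varepsilon>0$. In particular, principal paths exist. We fix one.

Regard the $b_{i,\mu}$ with $1\le|\mu|\le d$ as indeterminates, set those of higher order equal to $0$, and write $B_0=\varepsilon f$ with further indeterminates $\varepsilon,f_1,\dots,f_N$. Put

$$K=\mathbb F(f,b),\qquad \mathcal O=K[[\varepsilon]],\qquad L=K((\varepsilon)).$$

A bar denotes reduction modulo $\varepsilon$. Some run follows the path without dividing by zero. So the register contents along the path are well-defined rational functions of the data, and we view them as elements of $L$.

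The equation

$$\varepsilon f+B_1(y)+\dots+B_d(y)=0 \tag{2.2}$$

has a unique solution $y\in\varepsilon\mathcal O^N$. Its coefficients lie in $\mathbb F[f,b,1/\det J]$, and

$$y=\varepsilon u+O(\varepsilon^2),\qquad u=-J^{-1}f.$$

The derivations $\partial_{i,\mu}=\partial/\partial b_{i,\mu}$ act on $L$ coefficientwise. They commute and preserve every $\varepsilon^m\mathcal O$. Differentiating (2.2) gives

$$\mathcal J\,\partial_{i,\mu}y=-y^\mu\mathbf e_i,\qquad \mathcal J=\sum_{j=1}^dB_j'(y), \tag{2.3}$$

where $\mathbf e_i$ is the $i$th unit vector. Since $\bar{\mathcal J}=J$, the matrix $\mathcal J$ is invertible over $\mathcal O$.

**Lemma 2.2.** *On a principal path, $\varphi-y\in\varepsilon^n\mathcal O^N$. Moreover, every $b_{i,\mu}$ with $1\le|\mu|\le\min(d,n-1)$ is evaluated at least once.*

**Proof.** Write the components of $\varphi$ over a common denominator $\varepsilon^jG(\varepsilon,f,b)$, where $G$ is a polynomial and $G_0=G(0,f,b)\ne0$. The coefficients of $\varphi$ and $y$ then lie in the ring $\mathbb F[f,b,1/(G_0\det J)]$.

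Suppose that a component of $\varphi-y$ has leading term $\gamma\varepsilon^m$ with $m<n$. Since the path is principal, it has a pair $(F,v)$ such that $G_0$, $\det J$ and $\gamma$ are nonzero at $(f^0,b^0)$. Here $f^0=F'(0)v$, and $b^0$ lists the coefficients of $F$ at $0$.

The data of $F$ at $\varepsilon v$ are $(\varepsilon f(\varepsilon),b(\varepsilon))$, where $f(\varepsilon)$ and $b(\varepsilon)$ are polynomials with constant terms $f^0$ and $b^0$. Substitute them for $f$ and $b$. By uniqueness, $y$ becomes $-\varepsilon v$. The series $\varphi$ becomes the expansion of a rational function of $\varepsilon$ that equals the computed correction along a sequence $\varepsilon\downarrow0$. Along this sequence, a component of $x+\varphi$ equals $\gamma(f^0,b^0)\varepsilon^m(1+o(1))$. This contradicts order $n$.

If $b_{i,\mu}$ is never evaluated, then $\partial_{i,\mu}\varphi=0$, so $\partial_{i,\mu}y\in\varepsilon^n\mathcal O^N$. As $u^\mu\ne0$, equation (2.3) forces $|\mu|\ge n$. ■

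Now fix $1\le s\le l\le d$. Suppose that the path is cut into $M$ consecutive, possibly empty, *segments*, and let $0=t_0\le t_1\le\dots\le t_H=M$. The segments with numbers $t_{h-1}<t\le t_h$ form *phase $h$*. Suppose also that $E_1,\dots,E_H$ are nonempty sets of pairs $(i,\mu)$ with $|\mu|=l$, such that:

* **(C1)** no coefficient from $E_h$ is evaluated in phase $h$;
* **(C2)** for $h\ge2$, no segment evaluates coefficients from both $E_{h-1}$ and $E_h$.

We call $i$ the *row* of $(i,\mu)$. Let $I_h$ be the set of rows occurring in $E_h$, and let $\mathcal M_{h,i}=\{\mu:(i,\mu)\in E_h\}$.

Let $\sigma_t\in L^S$ be the contents of the registers after segment $t$, with $\sigma_0=0$. Identify $X\in L^{E_h}$ with the derivation $\sum X_{i,\mu}\partial_{i,\mu}$, and define

$$V_h(t)=\{X\in L^{E_h}:X\sigma_1=\dots=X\sigma_t=0\},$$

$$W_h(t)=V_h(t)^\perp,\qquad \Lambda_h(t)=V_h(t)\cap\mathcal O^{E_h}.$$

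Orthogonality refers to the standard bilinear pairing, so $\dim_LW_h(t)\le tS$. Informally, $V_h(t)$ consists of the changes of the data in $E_h$ that the first $t$ states do not record.

We shall use a standard fact. If $V$ is a subspace of $L^E$, then $V\cap\mathcal O^E$ spans $V$. It is also a direct summand of $\mathcal O^E$, because the quotient is torsion-free. Its reduction therefore has dimension $\dim_LV$ over $K$.

**Lemma 2.3.** *Assume (C1) and (C2). Then $V_h(t_h)=V_h(t_{h-1})$. If $h\ge2$ and $D\in V_{h-1}(t)$, then $D$, applied to each coordinate, maps $W_h(t)$ into itself.*

**Proof.** The entries of $\sigma_j$ are rational in $\sigma_{j-1}$ and the data evaluated in segment $j$. Hence:

$(*)$ If segment $j$ evaluates nothing from $E_h$, then every $X\in L^{E_h}$ that annihilates $\sigma_{j-1}$ also annihilates $\sigma_j$.

Together with (C1), this proves the first assertion.

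Let $X\in V_h(t)$ and $D\in V_{h-1}(t)$. Their commutator is $[D,X]=X'-D'$, where

$$X'=\sum_{E_h}(DX_{i,\mu})\,\partial_{i,\mu},\qquad D'=\sum_{E_{h-1}}(XD_{i,\mu})\,\partial_{i,\mu}.$$

The commutator annihilates $\sigma_1,\dots,\sigma_t$. Both $X'$ and $D'$ annihilate $\sigma_0$. Suppose that both annihilate $\sigma_{j-1}$, where $j\le t$. By (C2) and $(*)$, one of them annihilates $\sigma_j$, and hence so does the other. By induction, $X'\in V_h(t)$.

For $\omega\in W_h(t)$ we now have

$$\langle X,D\omega\rangle=D\langle X,\omega\rangle-\langle X',\omega\rangle=0.$$

Since $X$ was arbitrary, $D\omega\in W_h(t)$. ■

We next measure how much the unrecorded changes can move the solution. For $X\in L^{E_h}$ put

$$P_h(X)=\sum_{(i,\mu)\in E_h}X_{i,\mu}\,y^\mu\mathbf e_i=-\mathcal J\,Xy, \tag{2.4}$$

where the second equality is (2.3). Define

$$Y_h(t)=\left\{\overline{\varepsilon^{-m_h}P_h(X)}:\ X\in\Lambda_h(t),\ P_h(X)\in\varepsilon^{m_h}\mathcal O^N\right\}.$$

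This is a subspace of the coordinate space $K^{I_h}\subset K^N$. Let

$$g_h(t)=|I_h|-\dim_KY_h(t).$$

Finally, let $\pi_\mu$ be the monomial with exponent $\mu$. For a set $\mathcal M$ of multi-indices of order $l$ and a subspace $U\subset K^N$, put

$$\operatorname{rk}(\mathcal M,U)=\dim_K\operatorname{span}\left\{\big(\pi_\mu^{(s)}(u)[v_1,\dots,v_s]\big)_{\mu\in\mathcal M}:\ v_1,\dots,v_s\in U\right\}.$$

**Lemma 2.4.** *Assume (C1), (C2) and $m_H\le n-1$. Then*

$$g_1(0)=0,\qquad g_h(t_h)=g_h(t_{h-1}),\qquad g_H(M)=|I_H|. \tag{2.5}$$

*Moreover, for $2\le h\le H$ and $0\le t\le M$,*

$$g_h(t)\,\min_{i\in I_h}\operatorname{rk}\big(\mathcal M_{h,i},\,J^{-1}Y_{h-1}(t)\big)\le tS+sN^s. \tag{2.6}$$

**Proof.** Every $\partial_{i,\mu}$ with $(i,\mu)\in E_1$ lies in $\Lambda_1(0)$ and contributes $u^\mu\mathbf e_i\ne0$ to $Y_1(0)$. So $g_1(0)=0$. The second equality in (2.5) follows from Lemma 2.3. If $X\in\Lambda_H(M)$, then $X\varphi=0$, and Lemma 2.2 and (2.4) give $P_H(X)\in\varepsilon^n\mathcal O^N$. As $m_H<n$, we get $Y_H(M)=0$.

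For (2.6) we omit $t$ from the notation and write $g=g_h(t)$.

*Step 1: vectors close to $W_h$.* By the Smith normal form, $\mathcal O^{I_h}$ has a basis $(\psi_j)$ such that

$$P_h(\Lambda_h)=\bigoplus_j\varepsilon^{\tau_j}\mathcal O\psi_j,\qquad 0\le\tau_j\le\infty,$$

where $\varepsilon^\infty=0$. The $\bar\psi_j$ with $\tau_j\le m_h$ form a basis of $Y_h$, so exactly $g$ exponents exceed $m_h$. The corresponding vectors of the dual basis have independent reductions, and each such vector $\lambda$ satisfies

$$\langle\lambda,P_h(X)\rangle\in\varepsilon^{m_h+1}\mathcal O\qquad(X\in\Lambda_h).$$

The left side is the pairing of $X$ with $(\lambda_iy^\mu)_{(i,\mu)\in E_h}$. Since $\Lambda_h$ is a direct summand, the functional $X\mapsto\varepsilon^{-m_h-1}\langle\lambda,P_h(X)\rangle$ extends to an $\mathcal O$-linear functional on $\mathcal O^{E_h}$. Hence there is $\rho\in\mathcal O^{E_h}$ with

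$$(\lambda_iy^\mu)_{E_h}-\varepsilon^{m_h+1}\rho\in W_h. \tag{2.7}$$

*Step 2: differentiation.* Let $v_1,\dots,v_s\in J^{-1}Y_{h-1}$. By (2.4) there are $D_1,\dots,D_s\in\Lambda_{h-1}$ with

$$D_jy=\varepsilon^{m_{h-1}}\big(v_j+O(\varepsilon)\big).$$

The product and chain rules give

$$D_1\cdots D_s(\lambda_iy^\mu)=\lambda_i\,\pi_\mu^{(s)}(y)[D_1y,\dots,D_sy]+\sum_{|\nu|<s}\xi_{i,\nu}\,(\partial^\nu\pi_\mu)(y), \tag{2.8}$$

with coefficients $\xi_{i,\nu}\in L$ that do not depend on $\mu$.

Let $Z\subset L^{E_h}$ be the space of all vectors given by the last sum, with arbitrary $\xi_{i,\nu}\in L$. It depends neither on $\lambda$ nor on the $D_j$, and

$$\dim_LZ\le N(1+N+\dots+N^{s-1})\le sN^s.$$

By homogeneity and (2.1), the first term on the right of (2.8) equals

$$\varepsilon^{m_h}\big(\bar\lambda_i\,\pi_\mu^{(s)}(u)[v_1,\dots,v_s]+O(\varepsilon)\big).$$

Apply $D_1\cdots D_s$ to (2.7). The result lies in $W_h$ by Lemma 2.3. Also $D_1\cdots D_s\rho\in\mathcal O^{E_h}$, because the $D_j$ have coefficients in $\mathcal O$. Subtract the part in $Z$ and divide by $\varepsilon^{m_h}$. We find that

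$$\big(\bar\lambda_i\,\pi_\mu^{(s)}(u)[v_1,\dots,v_s]\big)_{(i,\mu)\in E_h} \tag{2.9}$$

belongs to the reduction of $(W_h+Z)\cap\mathcal O^{E_h}$. That space has dimension at most $tS+sN^s$.

*Step 3: counting dimensions.* By linearity, $\bar\lambda$ in (2.9) may range over a $g$-dimensional subspace of $K^{I_h}$. Choose a basis of this subspace in reduced echelon form, with pivots $i_1,\dots,i_g$, and project (2.9) onto these rows. The $j$th basis vector yields vectors supported in row $i_j$. As $v_1,\dots,v_s$ vary, they span a space of dimension $\operatorname{rk}(\mathcal M_{h,i_j},J^{-1}Y_{h-1})$. Summing over $j$ proves (2.6). ■

The algorithm controls which coefficients it leaves unread. The next lemma shows that, because $J$ is generic, the rank in (2.6) is large for every dense choice.

**Lemma 2.5.** *Let $0<\beta\le\frac14$, $N\ge2\,l!/\beta$ and*

$$\kappa=\frac{\beta}{2\,l!}\Big(\frac\beta4\Big)^l. \tag{2.10}$$

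*Suppose that $|\mathcal M|\ge\beta\binom{N+l-1}{l}$, that $I$ is a set of at least $\beta N$ rows, and that $U\subset J^{-1}K^I$ has codimension at most $\kappa N/2$ in $J^{-1}K^I$. Then $\operatorname{rk}(\mathcal M,U)\ge\kappa N^s/2$.*

**Proof.** Extend a basis of $U$ to one of $J^{-1}K^I$. At most $(\kappa N/2)N^{s-1}$ unordered $s$-tuples of basis vectors involve an added vector. So it suffices to prove $\operatorname{rk}(\mathcal M,J^{-1}K^I)\ge\kappa N^s$.

At most $N^{l-1}$ monomials of degree $l$ have a repeated variable. Hence $\mathcal M$ contains at least $\beta N^l/(2\,l!)$ squarefree exponents, which we regard as $l$-subsets of $\{1,\dots,N\}$.

Put $r=\lceil\beta N\rceil$, so that $2l\le r\le N/2$ and $r\le|I|$. A random $r$-subset $C$ meets a given $l$-set in exactly $s$ elements with probability at least

$$\Big(\frac{r-l}N\Big)^s\Big(\frac{N-r-l}N\Big)^{l-s}\ge\Big(\frac\beta4\Big)^l.$$

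So some $C$ meets at least $\kappa N^l$ of our sets in exactly $s$ elements. An $s$-set lies in at most $N^{l-s}$ sets of size $l$. Hence at least $\kappa N^s$ different intersections of size $s$ occur.

The rank in question is that of the matrix with entries $\pi_\mu^{(s)}(u)[v_1,\dots,v_s]$, where the $v_j$ run through the columns of $J^{-1}$ indexed by $I$. The entries of $J^{-1}$ and $u$ are algebraically independent, since they generate the same field as the $N^2+N$ indeterminates in $J$ and $f$. We may therefore specialize them freely, and this cannot increase the rank.

Let $r$ of these columns become the unit vectors indexed by $C$, and let $u$ become the indicator vector of the complement of $C$. Take a squarefree $\mu$ that meets $C$ in $s$ elements, and differentiate $\pi_\mu$ at $u$ along the unit vectors of an $s$-subset $C'\subset C$. The result is $1$ if $\mu\cap C=C'$, and $0$ otherwise. The specialized matrix thus contains an identity matrix of size at least $\kappa N^s$. ■

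For $H\ge1$ and $0<\delta<1$ we now set

$$R=\Big\lceil\frac{4H}\delta\Big\rceil,\quad q=\Big\lceil\frac{8R}\delta\Big\rceil,\quad M=Hq,\quad \beta=\frac{\delta}{4(M+1)^R},\quad c=\frac{\kappa^2}{4lM}, \tag{2.11}$$

with $\kappa$ from (2.10). The number $c=c(l,H,\delta)$ satisfies

$$\log\frac1c\le C_l\,\frac H\delta\log\frac{2H}\delta, \tag{2.12}$$

where $C_l$ depends only on $l$. The main result is the following.

**Theorem 2.6.** *Let $1\le s\le l\le d$, $m_H\le n-1$ and $0<\delta<1$. Suppose that an algorithm has order $n$ at the zero $0$ of every map in a nonempty open set $\Omega\subset\mathcal P_d$, and that its storage satisfies*

$$S+N^s\le c(l,H,\delta)\,N^{s+1}. \tag{2.13}$$

*Then, for all $(F,v)\in\Omega\times\mathbb F^N$ outside a proper algebraic subset and all sufficiently small $\varepsilon>0$, the run at $x=\varepsilon v$ makes more than*

$$H\lfloor(1-\delta)T_l\rfloor \tag{2.14}$$

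*evaluations of coefficients of order $l$.*

**Proof.** It suffices to treat a principal path. Write $T=T_l$ and count only evaluations of order $l$. By (2.13),

$$T\ge N\ge1/c\ge\max(q,\,2\,l!/\beta).$$

Suppose that the number of evaluations does not exceed (2.14). Cut the path into $H$ phases with at most $(1-\delta)T$ evaluations each. Cut every phase into $q$ segments with at most $\lceil T/q\rceil\le2T/q$ evaluations each. The *trace* of a coefficient is the set of segments in which it is evaluated.

We construct $E_1,\dots,E_H$ in turn, so that the elements of each set share one trace of size at most $R$. At least $\delta T$ coefficients are not evaluated in phase $h$. From these we discard two kinds:

* those evaluated more than $R$ times on the path, of which there are at most $HT/R\le\delta T/4$;
* if $h\ge2$, those evaluated in a segment of the trace of $E_{h-1}$, of which there are at most $2RT/q\le\delta T/4$.

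At least $\delta T/2$ coefficients remain, and they have at most $(M+1)^R$ different traces. So at least $2\beta T$ of them share one trace. From this class delete every row with fewer than $\beta T/N$ elements, and call the rest $E_h$. Then $|E_h|\ge\beta T$, conditions (C1) and (C2) hold, and

$$|I_h|\ge\beta N,\qquad |\mathcal M_{h,i}|\ge\beta\binom{N+l-1}{l}\quad(i\in I_h).$$

We claim that $g_h(t_h)\le\kappa N/2$ for all $h$. By (2.5), $g_1(t_1)=0$. If the claim holds for $h-1$, then Lemma 2.5 applies to $U=J^{-1}Y_{h-1}(t_{h-1})$. From (2.6) and (2.13) we obtain

$$g_h(t_{h-1})\,\frac{\kappa N^s}2\le MS+sN^s\le lM(S+N^s)\le\frac{\kappa^2N^{s+1}}4.$$

Since $g_h(t_h)=g_h(t_{h-1})$, the claim holds for $h$.

For $h=H$, the claim and (2.5) give $\beta N\le|I_H|\le\kappa N/2$. This contradicts (2.10). ■

**Remark 2.7.** The set $\Omega$ may be an arbitrarily small neighborhood of a given polynomial map. The algorithm may therefore be designed with the Lipschitz and center-Lipschitz constants of [4] and [13] known to any prescribed accuracy. Sharper constants can improve the radius of convergence and the error bounds, but they cannot lower (2.14).

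We turn to a method that attains the lower bound. It combines a frozen Jacobian (see [12]) with the familiar principle of re-expanding only when the accuracy demands it (see [6]).

**Theorem 2.8.** *For fixed $n\ge2$ and $s\ge2$, there is an algorithm of order $n$ with storage $O(N^s)$ and $O(N^3+N^n)$ arithmetic operations. It evaluates $F(x)$ once, each coefficient of order $l$ exactly $p(n,l,s)$ times for $1\le l\le n-1$, and no other coefficient.*

**Proof.** Store $B_0$ and $J$, and compute $J^{-1}$ by elimination with pivoting. For $2\le l\le n-1$ keep a polynomial map $Q_l$ of degree less than $s$, initially $0$. Put $y^{(1)}=0$. For $m=1,\dots,n-1$ do the following.

1. Call $l$ *due* if either $l<s$ and $m=l$, or $l\ge s$ and $m$ is one of the numbers (2.1) belonging to $l$ and $s$. For every due $l$, replace $Q_l$ by the Taylor polynomial of $B_l$ of degree $s-1$ at $y^{(m)}$.
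2. Set
$$y^{(m+1)}=-J^{-1}\Big(B_0+\sum_{l=2}^{n-1}Q_l(y^{(m)})\Big). \tag{2.15}$$

The output is $\varphi=y^{(n)}$.

Each $Q_l$ is stored by its center and its $O(N^s)$ coefficients about that center. A replacement needs one evaluation of each $b_{i,\mu}$ of order $l$: we add $\binom\mu\nu b_{i,\mu}(y^{(m)})^{\mu-\nu}$ to the coefficient with index $(i,\nu)$, for all $\nu\le\mu$ with $|\nu|<s$. This gives the stated counts.

Let $y^*=\alpha-x$ and $e=\|y^*\|$. We prove $y^{(m)}-y^*=O(e^m)$ by induction, the case $m=1$ being clear. Taylor's formula and (2.15) give

$$J(y^{(m+1)}-y^*)=\sum_{l=2}^{n-1}\big(B_l(y^*)-Q_l(y^{(m)})\big)+O(e^n).$$

Here $J^{-1}$ is bounded near $\alpha$, and $B_l(y^*)-B_l(y^{(m)})=O(e^{l-1+m})=O(e^{m+1})$. It remains to check that

$$B_l(y^{(m)})-Q_l(y^{(m)})=O(e^{m+1}). \tag{2.16}$$

If $l>m$, then $Q_l=0$ and the left side is $O(e^l)$. If $l\le m$ and $l<s$, it vanishes. Otherwise $m_h\le m<m_{h+1}$ for some $h$. Then $Q_l$ has center $y^{(m_h)}=O(e)$, and $y^{(m)}-y^{(m_h)}=O(e^{m_h})$. The Taylor remainder is therefore $O(e^{l-s+sm_h})=O(e^{m_{h+1}})$, which proves (2.16). ■

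**Corollary 2.9.**

(i) *Fix $n\ge3$ and $s\ge2$. As $N\to\infty$, algorithms of order $n$ with storage $o(N^{s+1})$ make, in the worst case, at least $(p(n,l,s)-o(1))T_l$ evaluations of order $l$, for each $1\le l\le n-1$. Theorem 2.8 attains all these bounds at once.*

(ii) *For $\eta,\delta\in(0,1)$ there is $c'>0$ such that the following holds for all large $N$. If $3\le n\le N^{c'/\log\log N}$, then every algorithm with storage at most $N^{3-\eta}$ that has order $n$ on quadratic systems makes, in the worst case, more than*

$$(\lceil\log_2n\rceil-1)\lfloor(1-\delta)T_2\rfloor$$

*evaluations of order two. Method (1.3) makes $(\lceil\log_2n\rceil-1)T_2$ such evaluations, in storage $O(N^2)$.*

(iii) *Fix $n\ge2$ and $p\ge1$. The least storage of an algorithm of order $n$ that never evaluates a coefficient more than $p$ times in a run is $\Theta\big(N^{\lceil n^{1/(p+1)}\rceil}\big)$.*

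**Proof.** (i) For $l\ge s$, apply Theorem 2.6 with $d=n-1$, $H=p(n,l,s)$ and arbitrarily small $\delta$. For $l<s$, use Lemma 2.2.

(ii) Take $d=l=s=2$ and $H=\lceil\log_2n\rceil-1$, so that $m_H=2^H\le n-1$. If $c'$ is small and $N$ is large, then (2.12) gives $c\ge N^{-\eta/2}$, and (2.13) holds.

(iii) Put $s_0=\lceil n^{1/(p+1)}\rceil\ge2$. For $l\ge s=s_0$ we have $m_{p+1}\ge s_0^{p+1}\ge n$. So Theorem 2.8 gives the upper bound.

For the lower bound take $d=l=s=s_0-1$, $H=p+1$ and $\delta=1/(2H)$. Then $m_H=(s_0-1)^{p+1}\le n-1$, and (2.14) exceeds $pT_l$ for large $N$. Hence (2.13) fails, which means $S>cN^{s_0}-N^{s_0-1}$. ■

For $p=1$ the exponent in (iii) is $\lceil\sqrt n\rceil$, and it jumps at the orders $n=l^2+1$. At these orders the leading constant can be determined.

**Theorem 2.10.** *Fix $l\ge2$ and let $n=l^2+1$. The least storage of an algorithm of order $n$ that evaluates each coefficient at most once in a run is*

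$$\frac{l^l}{(l+1)^{l+1}\,l!}\,N^{l+1}+O(N^l). \tag{2.17}$$

**Proof.** The expression (2.17) equals $\max_r r(N-r)^l/l!+O(N^l)$, and $r=\lfloor N/(l+1)\rfloor$ attains it.

*Lower bound.* Take $d=s=l$, $\Omega=\mathcal P_l$ and a principal path. By Lemma 2.2, every coefficient of order $l$ is evaluated exactly once. Given $1\le r<N$, cut the path into two segments at the moment when exactly $r$ rows of $B_l$ have been completely evaluated.

Let $E_1$ consist of the coefficients of order $l$ not yet evaluated, and let $E_2$ consist of the $r$ complete rows. Then (C1) and (C2) hold with $H=M=2$ and $t_1=1$. Also $m_2=l^2=n-1$. By (2.5), the space $Y_1(1)=K^{I_1}$ has dimension $N-r$, and $g_2(1)=r$.

Each $\mathcal M_{2,i}$ contains all multi-indices of order $l$. The number $\pi_\mu^{(l)}[v_1,\dots,v_l]$ is $\mu!$ times the coefficient of $\zeta^\mu$ in $\prod_j\langle v_j,\zeta\rangle$. Products of $l$ linear forms from a space of dimension $N-r$ span a space of dimension $\binom{N-r+l-1}{l}$. Thus (2.6) with $t=1$ gives

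$$S\ge r\binom{N-r+l-1}{l}-lN^l.$$

Choosing $r=\lfloor N/(l+1)\rfloor$ proves the lower bound.

*Upper bound.* Use the algorithm of Theorem 2.8 with $s=l$. Only $B_l$ is evaluated twice, namely at $m=l$ and at the last step $m=l^2$. We remove the second sweep.

Put $\Delta=y^{(l+1)}-y^{(l)}=O(e^l)$. At $m=l^2$ we have $y^{(m)}-y^{(l)}=\Delta+O(e^{l+1})$. The polynomial $Q_l$ from the first sweep therefore satisfies

$$B_l(y^{(m)})-Q_l(y^{(m)})=B_l(y^{(m)}-y^{(l)})=B_l(\Delta)+O(e^{l^2+1}).$$

So (2.16) remains valid if the last step uses $Q_l(y^{(m)})+B_l(\Delta)$. It suffices to compute $B_l(\Delta)$ during the first sweep.

By (2.15),

$$\Delta=\Delta_0-J^{-1}\xi,\qquad \xi=B_l(y^{(l)}),$$

where $\Delta_0$ is known before this sweep. Evaluate $B_l$ row by row, holding the current row in $O(N^l)$ registers. After $r$ rows, $\xi_1,\dots,\xi_r$ are known. At that moment we keep the first $r$ components of $B_l(\Delta_0-J^{-1}\xi)$ as polynomials of degree at most $l$ in the unknowns $\xi_{r+1},\dots,\xi_N$. They occupy $r\binom{N-r+l}{l}$ registers.

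When row $r+1$ arrives, we compute $\xi_{r+1}$ and the corresponding row of $Q_l$. We substitute $\xi_{r+1}$ into the stored polynomials, one polynomial at a time, and then form the new polynomial. This needs $O(N^l)$ extra registers. After row $N$ we hold $B_l(\Delta)$. The storage used is

$$\max_r\,r\binom{N-r+l}{l}+O(N^l),$$

which is (2.17). ■

**Remark 2.11.** The row-by-row substitution above is a nonlinear counterpart of Purcell's elimination [11], which can solve a linear system in about $N^2/4$ registers.

On quadratic systems, a step of (1.3) takes $O(N^3\log n)$ operations, each evaluation being counted as one. In the range of Corollary 2.9(ii), its total cost is therefore optimal up to a constant factor among algorithms with storage at most $N^{3-\eta}$. Our lower bounds concern the one-point data (1.2) and exact arithmetic. They do not cover methods that evaluate $F$ at further points, or computation to a fixed finite precision.

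**Example 2.12.** Let $n=17$, so that $k=5$. The table gives the number of evaluations of each coefficient of order $l$. By Corollary 2.9(i), the entries in the row with storage $O(N^s)$ are asymptotically optimal even among algorithms with storage $o(N^{s+1})$.

| Method | $l=2$ | $l=3$ | $l=4$ | $l=5,6$ | $7\le l\le16$ |
|---|---|---|---|---|---|
| Theorem 2.8, storage $O(N^2)$ | 4 | 3 | 2 | 2 | 1 |
| Theorem 2.8, storage $O(N^3)$ | 1 | 2 | 2 | 1 | 1 |
| Theorem 2.8, storage $O(N^4)$ | 1 | 1 | 2 | 1 | 1 |
| Theorem 2.8, storage $O(N^5)$ | 1 | 1 | 1 | 1 | 1 |

Method (1.3), run in storage $O(N^2)$, has the entry $4$ in every column. It is thus optimal for $l=2$ and for no larger $l$. By Theorem 2.10, the least storage in which every coefficient can be evaluated only once is $\frac{32}{9375}N^5+O(N^4)$.
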